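# CONTENT ISOLATION WITHOUT DOMAIN VARIABILITY: AN EXACT IDENTIFIABILITY CRITERION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Latent variable approaches to domain generalization separate content, whose law depends only on the label, from style, whose law also depends on the domain. The existing guarantee for the two-level content–style model relies on a domain variability assumption. We show that no such model satisfies this assumption, and that the guarantee is false if the assumption is simply deleted. We replace it with a necessary and sufficient condition: under the remaining hypotheses, content is block identifiable exactly when the regular level sets of its class posterior contain no closed curve. This follows from a nonparametric theorem that determines every identifiable continuous feature of either block. The theorem also covers models with two domains and arbitrarily many style factors, and it recovers the optimal invariant predictor even when content is not identifiable. Finally, we determine exactly how many classes and label–domain pairs are needed to identify content, style, or both.

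## 1 INTRODUCTION

A classifier can fail in a new domain when it uses features whose relation to the label has changed. Domain generalization (DG) seeks predictors that avoid such features. One approach fits a generative model with an invariant content block and a changing style block, and predicts from content alone. This is justified only if the training distributions determine the relevant part of the content.

The paper *Domain Generalization via Content Factors Isolation* (henceforth CFI) studies a model in which both blocks depend on the label. Its Theorem 1 asserts block identifiability of content and linear identifiability of style. It assumes a factorial exponential family for style, with $k$ statistics for each of the $n_s$ style factors, and $kn_s$ independent changes within classes. It also uses the *domain variability* assumption of Kong et al. (2022), versions of which remain in use (Li et al., 2023; Shrestha & Fu, 2025; Timilsina et al., 2026).

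That last assumption cannot hold in this model, however many domains are available (Proposition 1). The question of when content can be isolated therefore remains. We answer it through the level sets of the latent likelihood ratios.

**Contributions.**

- *An exact criterion.* We characterize the identifiable features of content and style (Theorem 1). Neither an exponential family nor independence within a block is needed. Under the other hypotheses of CFI, this gives the weakest possible replacement for domain variability (Corollary 1).
- *Identification from two domains.* The theorem has a second, alternative hypothesis, which does not require the number of domains to grow with $n_s$. Under either hypothesis, every exact fit yields the minimax predictor (§ 5).
- *Sharp thresholds.* Suppose there are $n_c$ content factors, $K$ classes and $N>K$ observed label–domain pairs. A model with both blocks identifiable exists if and only if $K\ge n_c$ and $N\ge n_c+n_s$. We also find the threshold for each block separately (Theorem 2).

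## 2 PROBLEM FORMULATION

**Formal setup.** Labels are $y\in\{1,\dots,K\}$ and training domains are $e\in\mathcal E_{\rm tr}$. A *cell* is a pair $u=(y,e)$ that occurs in training, and $y(u)$ is its label. The set $\mathcal U$ of cells has finite size $N$. Every class occurs, and at least one class occurs in two domains, so $N>K$. We work at the population level: the law of the observation $x\in\mathbb R^d$ is known in each cell.

**Worst-case risk.** Given test class proportions $\pi$, we evaluate a classifier by its largest error probability over the test domains allowed by the model.

## 3 THE DATA GENERATION MODEL

### 3.1 MODEL DEFINITION

Write $z=(c,s)$ for content and style. These range over nonempty connected open sets $\mathcal Z_c\subset\mathbb R^{n_c}$ and $\mathcal Z_s\subset\mathbb R^{n_s}$, where $n_c,n_s\ge1$. Put $\mathcal Z=\mathcal Z_c\times\mathcal Z_s$ and $n=n_c+n_s$. In cell $u$,

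$$p(c,s\mid u)=p_{y(u)}(c)\,q_u(s),\qquad x=g(c,s)+\epsilon. \tag{1}$$

The densities $p_y,q_u$ are positive and $C^\infty$. The map $g$ is a $C^1$ diffeomorphism from $\mathcal Z$ onto a submanifold $\mathcal X\subset\mathbb R^d$. The noise is independent of $z$ and has a fixed law whose characteristic function is nonzero almost everywhere. The case $\epsilon=0$ is allowed.

Justification. Equation (1) is the middle level of the CFI model, whose high level only parametrizes these densities. The regularity conditions correspond to its assumptions (i) and (ii), with the latent domain made explicit. They hold throughout this paper.

### 3.2 PROBABILISTIC FORMULATION

Fix a reference cell $u_0$ with label $y_0$. The *content evidence* $A$ and the *style evidence* $B$ are the maps into $\mathbb R^{N-1}$ with coordinates

$$A_u(c)=\log\frac{p_{y(u)}(c)}{p_{y_0}(c)},\qquad B_u(s)=\log\frac{q_u(s)}{q_{u_0}(s)},\qquad u\ne u_0 .$$

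Set

$$L(c,s)=A(c)+B(s),\qquad \Phi(c,s)=(A(c),B(s)).$$

For positive prior weights, $A$ is an invertible reparametrization of the posterior $P(y\mid c)$, and $L$ is one of $P(y,e\mid z)$. Changing $u_0$ applies the same invertible linear map to $A$, $B$ and $L$, and affects nothing below.

A *domain contrast* is a function

$$w(s)=\sum_u a_u\log q_u(s),\qquad\text{where }\sum_{u:\,y(u)=y}a_u=0\text{ for every }y. \tag{2}$$

Equivalently, it is a linear combination of log-likelihood ratios between cells of the same class.

## 4 MODEL IDENTIFIABILITY

### 4.1 ASSUMPTIONS ON THE PRIOR

CFI takes $q_u(s)\propto\prod_i Q_i(s_i)\exp\langle T_i(s_i),\lambda_i(u)\rangle$, with $T_i$ valued in $\mathbb R^k$, and makes three further assumptions.

- **(iii)** The statistics are nondegenerate. We use only the strongly exponential property imposed in its Appendix C.1: no nontrivial combination of the entries of $T_i$ is constant on a set of positive measure.
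- **(iv)** Some $kn_s$ within-class differences $\lambda(y,e)-\lambda(y,e')$ form an invertible matrix. This requires $N\ge K+kn_s$.
- **(v)** Every event of positive probability that is not a cylinder $C\times\mathcal Z_s$ has different probabilities in some two domains.

**Proposition 1.** *No model of the form (1) satisfies (v). This remains true if null sets are ignored, if class proportions vary across domains, or if there are infinitely many domains.*

*Proof.* Lyapunov's theorem says that the range of a finite nonatomic $\mathbb R^K$-valued measure is convex. Hence some $C\subset\mathcal Z_c$ has $\int_Cp_y=1/2$ for every $y$. Choose $S\subset\mathcal Z_s$ so that $S$ and its complement both have positive measure. The event $(C\times S)\cup(C^{\mathsf c}\times S^{\mathsf c})$ is not a cylinder, even up to a null set. It has probability $1/2$ in every cell, and hence in every domain. ∎

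Our two theorems assume none of (iii)–(v).

### 4.2 IDENTIFIABILITY DEFINITION

A *fit* is any model $(\tilde g,\tilde p,\tilde q)$ as in § 3.1 with the same dimensions, noise law and observation manifold $\mathcal X$ that reproduces the law of $x$ in every cell. Its latent domains may differ from the true ones. Fitted and true coordinates are related by

$$(c,s)=h(\tilde c,\tilde s),\qquad h=g^{-1}\circ\tilde g .$$

**Definition 1 [Identifiable features].** A continuous, possibly vector-valued function $f(c)$ is *identifiable* if, in every fit, it is a function of $\tilde c$ alone. Content is *block identifiable* if, in every fit, $c$ is an invertible function of $\tilde c$. The definitions for style are symmetric.

Block identifiability is the notion used by von Kügelgen et al. (2021) and CFI. By Lemma 1 in the appendix, it is equivalent to identifiability of the feature $f(c)=c$.

For a smooth map $\Psi$ on an open set, let $\Omega_\Psi$ be the set of points near which the rank of $D\Psi$ is constant. It is open, and it is dense because the rank is bounded and lower semicontinuous. A *leaf* of $\Psi$ is a connected component of a level set of $\Psi|_{\Omega_\Psi}$. By the constant rank theorem, leaves are embedded submanifolds with tangent spaces $\ker D\Psi$.

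**Definition 2 [Full and loop-free maps].** A leaf is *looped* if it contains an embedded circle, that is, if it is a circle or has dimension at least two. The map $\Psi$ is *loop-free* if it has no looped leaf. It is *full* if all its leaves are points, or equivalently if $D\Psi$ is injective on a dense set.

A loop-free map need not be full, since its leaves may be open arcs.

### 4.3 IDENTIFIABILITY RESULTS

**Theorem 1.** *Suppose that the true model satisfies at least one of the following conditions.*

- **(S1) [First-order variability]** *The gradients of the domain contrasts span $\mathbb R^{n_s}$ at a dense set of points.*
- **(S2) [Anchor and determinacy]** *Some domain contrast has a critical point with invertible Hessian (an anchor). Moreover, $A(c)=F(L(c,s))$ almost everywhere for some Borel map $F$ (determinacy).*

*Then:*

**(a)** *Every fit satisfies $\tilde A(\tilde c)=A(c)$ and $\tilde B(\tilde s)=B(s)$ everywhere. In addition, a single diffeomorphism carries $\tilde p_y$ to $p_y$ for all $y$.*

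**(b)** *A continuous feature of content or of style is identifiable if and only if it is constant on every looped leaf of $\Phi$.*

**(c)** *Content is block identifiable if and only if*

$$A\text{ is full},\qquad\text{or}\qquad A\text{ is loop-free and }B\text{ is full}.$$

*The criterion for style exchanges $A$ and $B$. Both blocks are identifiable if and only if $\Phi$ is loop-free.*

*Every failure in (b) or (c) is witnessed by a fit with the true priors and with $\tilde g=g\circ\phi$, where $\phi$ is a $C^\infty$ diffeomorphism equal to the identity outside a compact set. The "only if" statements need neither (S1) nor (S2).*

Justification. Condition (S1) is a within-class, dense-set form of the rank condition of Li et al. (2023). It follows from (iii) and (iv).

Condition (S2) can hold with two domains for every $n_s$. An anchor exists, for example, when two cells of one class have Gaussian styles whose precision matrices have an invertible difference. Determinacy says that the content posterior is some function of the posterior over cells. The learner need not know that function. Determinacy holds in each of the following cases.

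1. The linear spans of $\{A(c)-A(c')\}$ and $\{B(s)-B(s')\}$ meet only at zero. An affine projection then recovers $A$ from $L$.
2. Some training domain contains all classes and has style independent of the label. With $u_0$ in that domain, its coordinates of $L$ give $A$. The other domains may have arbitrary label–style dependence.

Neither condition is imposed on the fit. The proof also shows that no model with fewer than $n_s$ style factors matches the data, so the split of the latent dimension need not be known.

**Corollary 1.** *Assume (i)–(iv) of CFI. Then style is block identifiable and the content posterior is identifiable. Every fit whose style prior has the form in § 4.1, with the same $k$, satisfies $T(s)=M\tilde T(\tilde s)+b$ with $M$ invertible. Content is block identifiable **if and only if** $A$ is loop-free.*

The linear identifiability statement is due to CFI, following Khemakhem et al. (2020). We include it to show that this part of the original conclusion is retained.

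**Theorem 2.** *Fix $n_c$, $n_s$ and any set of $N$ cells with $K<N$ classes. There is a model (1) in which*

**(a)** *content is block identifiable if and only if either $K\ge n_c+1$, or $K=n_c$ and $N\ge n_c+n_s$;*

**(b)** *style is block identifiable if and only if $N\ge n_s+1$;*

**(c)** *both are block identifiable if and only if $K\ge n_c$ and $N\ge n_c+n_s$.*

*In each positive case, the true priors can be Gaussian with diagonal covariances, and $g$ can be arbitrary. Identifiability holds against all nonparametric fits.*

Thus no number of domains isolates content when $K<n_c$. When $K\ge n_c$ and each of $m\ge 2$ domains contains every class, the threshold for both blocks is $m\ge (n_c+n_s)/K$.

## 5 THE INVARIANT PREDICTOR

CFI derives DG from recovery of the whole content block. Theorem 1(a) shows that this much recovery is unnecessary. Given any fit, let $\tilde c(x)$ be the content part of $\tilde g^{-1}(x)$, and predict

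$$\hat y(x)=\arg\max_y\ \pi_y\,\tilde p_y(\tilde c(x)).$$

**Corollary 2.** *Assume (S1) or (S2). Consider noise-free test domains with mixing $g$, class proportions $\pi$, content laws $p_y$, and arbitrary style laws. In each of them, $\hat y$ has error $R^*=1-\int\max_y\pi_yp_y$. No classifier has smaller worst-case error.*

*Proof.* By Theorem 1(a), $\hat y$ equals the Bayes classifier based on the true content. Its error is $R^*$ whatever the style laws are. In a test domain where style is independent of content and label, $R^*$ is the Bayes error based on all of $x$. ∎

## 6 EXAMPLES

### 6.1 TWO GAUSSIAN CLASSES

Let $K=n_c=2$ and $p_y=\mathcal N(\mu_y,\Sigma_y)$ with $p_1\ne p_2$, and assume (S1). The function $\log(p_2/p_1)$ is a nonconstant polynomial of degree at most two. Its leaves are ellipses if its quadratic part is definite. Otherwise they are lines, half-lines, parabolas or branches of hyperbolas. Therefore

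$$\text{content is block identifiable}\iff\det(\Sigma_1^{-1}-\Sigma_2^{-1})\le0 .$$

The two-class simulation in § 6.1 of CFI, as described there, uses isotropic covariances with randomly drawn variances. Almost surely, its leaves are circles about a point $c_*$. Its content is then not block identifiable over smooth mixing functions, and the identifiable content features are exactly the continuous functions of $\|c-c_*\|$. This failure occurs for every style prior, so (v) cannot simply be deleted from the original theorem.

### 6.2 FAILURE CASES

Neither half of (S2) can be omitted.

**No anchor.** Let $y,e\in\{1,2\}$, $c\sim\mathcal N(y,1)$ and $s\sim\mathcal N((e,0),I_2)$. Determinacy holds and $A$ is full. Exchanging $c$ with $s_2$ nevertheless gives a fit whose content is pure noise.

**No determinacy.** In the complex plane, take $\mathcal Z_c=\{2<|c|<3\}$ and $\mathcal Z_s=\{|s|<1\}$. Let cell $(1,1)$ be uniform. Let cells $(2,1),(3,1),(4,1),(1,2)$ have densities proportional to the exponentials of

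$$\operatorname{Re}(c+s),\qquad\operatorname{Im}(c+s),\qquad|c|^2,\qquad|s|^2 .$$

There is an anchor at $s=0$, and $A$ and $B$ are full. Reflect both $c$ and $s$ across the line through $0$ and $c+s$. This smooth involution preserves the four displayed functions. It preserves volume because, in the coordinates $(c+s,s)$, it fixes the first entry and reflects the second. It therefore gives a fit. It fixes $c$ when $s=0$ and changes $c$ when $s/c$ is not real, so content is not isolated.

## 7 RELATED WORKS

**Content–style identification.** Sun et al. (2021) identify causal and spurious factors under exponential family priors. Kong et al. (2022) use $2n_s+1$ domains together with domain variability. Shrestha & Fu (2025) allow two domains and Timilsina et al. (2026) relax independence, but both retain a version of domain variability. Proposition 1 applies to that assumption whenever the factorization (1) holds, including the unlabeled case $K=1$.

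The closest nonparametric result is that of Li et al. (2023). They identify the changing subspace with $n_s+1$ domains, and our treatment of (S1) starts from their argument. With $n+1$ label–domain pairs, they reconstruct label-relevant content from the estimated content *and* style. Their isolation of the remaining invariant block uses domain variability. Ng et al. (2025) use at least $2n+1$ domains to separate the parents, children and spouses of the label. In (1), both blocks are children. Smith (2026) identifies content components when competing content laws are Gaussian, and Wang et al. (2023) trade classes for domains under linear mixing. These results give sufficient conditions or restrict the competing models. To our knowledge, the criterion of Theorem 1 and the thresholds of Theorem 2 are new.

**Techniques.** Measure-preserving counterexamples go back to Hyvärinen & Pajunen (1999). Buchholz et al. (2022) construct them from divergence-free flows, and Lopez et al. (2024) rotate one Gaussian block as a function of another. The field we use along circular leaves is that of Nambu (1973). Montagna (2025) uses Hessians of log-likelihood ratios at a distinguished point for causal discovery. We use such a Hessian to control a Jacobian along an entire content slice.

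## 8 DISCUSSION

**Limitations:** The results concern exact population fits and provide no finite-sample or stability bounds. This matters particularly for (S2), where the proof uses smoothness along a slice of probability zero. Content and style must be independent within each training cell. Theorem 2 says which training designs admit identifiable models, and does not say that every model with such a design is identifiable. Outside (S1) and (S2), the criterion of Theorem 1 remains necessary but need not be sufficient.

**Conclusion:** Under either variability condition, every exact fit recovers the invariant predictor. The remaining obstruction to recovering content is motion along looped leaves of the evidence maps.

# Appendix

## A PROOFS OF THE IDENTIFIABILITY RESULTS

### A.1 PRELIMINARIES

Fix a fit. Dividing by the characteristic function of the noise shows that $g(z)$ and $\tilde g(\tilde z)$ have the same characteristic function almost everywhere in each cell. By continuity, they have the same law. The change of variables formula and continuity give, at every point,

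$$\tilde p_{y(u)}(\tilde c)\,\tilde q_u(\tilde s)=p_{y(u)}(c)\,q_u(s)\,|\det Dh(\tilde c,\tilde s)|. \tag{3}$$

Taking ratios between cells yields

$$\tilde A(\tilde c)+\tilde B(\tilde s)=A(c)+B(s),\qquad \tilde w(\tilde s)=w(s), \tag{4}$$

where $w$ and $\tilde w$ are domain contrasts with the same coefficients.

**Lemma 1.** *Suppose $h(\tilde c,\tilde s)=(\psi_{\tilde s}(\tilde c),\sigma(\tilde s))$. Then $\sigma$ is a $C^1$ diffeomorphism onto $\mathcal Z_s$. Each $\psi_{\tilde s}$ is a $C^1$ diffeomorphism onto $\mathcal Z_c$ and carries $\tilde p_y$ to $p_y$ for all $y$. The same holds with the blocks exchanged and $q_u$ in place of $p_y$.*

*Proof.* The Jacobian of $h$ is invertible and block triangular, so $\sigma$ and each $\psi_{\tilde s}$ are local diffeomorphisms. For $s\in\mathcal Z_s$, the set

$$h^{-1}(\mathcal Z_c\times\{s\})=\tilde{\mathcal Z}_c\times\sigma^{-1}(s)$$

is nonempty and connected. The discrete set $\sigma^{-1}(s)$ is therefore a single point. Hence $\sigma$ is bijective, and so is each $\psi_{\tilde s}$.

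For fixed $\tilde s$ and $u$, equation (3) reads

$$\tilde p_{y(u)}=\kappa\,(p_{y(u)}\circ\psi_{\tilde s})\,|\det D\psi_{\tilde s}|,$$

with $\kappa$ independent of $\tilde c$. Integration gives $\kappa=1$. The exchanged statement has the same proof. ∎

In the next two lemmas, $O\subset\mathbb R^\nu$ is open, $\rho$ is a smooth positive probability density on $O$, the map $\Psi$ is smooth on $O$, and $f$ is continuous on $O$.

**Lemma 2.** *If $f$ is nonconstant on a looped leaf $\ell$ of $\Psi$, there is a compactly supported smooth diffeomorphism $\phi$ of $O$ that preserves $\rho\,dz$ and $\Psi$, with $f\circ\phi\ne f$.*

*Proof.* We construct a smooth compactly supported vector field $V$ with $\operatorname{div}(\rho V)=0$ and $D\Psi\,V=0$, such that $f$ is nonconstant on one orbit. A suitable time map of its flow is then the required $\phi$.

*Case $\dim\ell\ge2$.* Since $\ell$ is connected, $f|_\ell$ fails to be locally constant at some $z_0$. Take a constant rank chart $(\xi,v)$ on a product of balls, with $z_0=(0,0)$. In this chart $\Psi$ depends only on $\xi$, and $\{\xi=0\}$ is a neighborhood of $z_0$ in $\ell$.

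Choose $v'$ with $f(0,v')\ne f(0,0)$, and rotate the $v$ coordinates so that $v'$ is on the positive $v_1$ axis. Let $\bar\rho$ be the density in this chart. Let $\chi$ be smooth, compactly supported in the chart, and equal to $v_2$ near the segment from $(0,0)$ to $(0,v')$. Put

$$V=\bar\rho^{-1}\big((\partial_{v_2}\chi)\,\partial_{v_1}-(\partial_{v_1}\chi)\,\partial_{v_2}\big).$$

Then $\operatorname{div}(\bar\rho V)=0$, and $V$ preserves $\xi$. On the segment $V=\bar\rho^{-1}\partial_{v_1}$, so one orbit joins its endpoints.

*Case $\ell$ a circle.* The rank of $D\Psi$ is $\nu-1$ near $\ell$. Constant rank charts show that the range of $D\Psi$ is locally constant along $\ell$, and hence constant. Choose a linear map $P$ into $\mathbb R^{\nu-1}$ that is injective on this range, and set $G=P\Psi$. On a neighborhood $U$ of $\ell$, the map $G$ is a submersion and $\ker DG=\ker D\Psi$.

Let $b$ be the value of $G$ on $\ell$. The circle $\ell$ is compact and open in the one-dimensional manifold $U\cap G^{-1}(b)$. It therefore has an open neighborhood $U'$ with compact closure in $U$ and $\overline{U'}\cap G^{-1}(b)=\ell$. In particular, $b\notin G(\partial U')$.

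Choose a smooth function $\eta$ with $\eta(b)=1$ whose support misses the compact set $G(\partial U')$. Define $V$ on $U'$ by

$$\iota_V(\rho\,dz_1\wedge\dots\wedge dz_\nu)=\eta(G)\,dG_1\wedge\dots\wedge dG_{\nu-1},$$

where $\iota_V$ denotes contraction. Its support is compact in $U'$, so it extends smoothly by zero. The right side is closed, which gives $\operatorname{div}(\rho V)=0$. Wedging with $dG_j$ gives $dG_j(V)=0$, so $D\Psi\,V=0$. Finally, $V$ has no zero on $\ell$, so $\ell$ is a single orbit. ∎

**Lemma 3.** *Let $\phi_t$, $0\le t\le1$, be $C^1$ diffeomorphisms of $O$ that preserve $\rho\,dz$ and $\Psi$. Assume that $\phi_0$ is the identity and that $(t,z)\mapsto\phi_t(z)$ is continuous. If $f$ is constant on every looped leaf of $\Psi$, then $f\circ\phi_1=f$.*

*Proof.* Differentiating $\Psi\circ\phi_t=\Psi$ shows that $\phi_t$ preserves the rank of $D\Psi$, and hence preserves $\Omega_\Psi$. For $z\in\Omega_\Psi$, the path $t\mapsto\phi_t(z)$ thus stays in the leaf $\ell$ through $z$.

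The map $\phi_1$ preserves a finite Borel measure. By the Poincaré recurrence theorem, almost every $z$ is the limit of a subsequence of its forward iterates. Take such a point $z\in\Omega_\Psi$. If $\ell$ is a point or is looped, then $f(\phi_1(z))=f(z)$.

Otherwise, $\ell$ with its subspace topology is homeomorphic to $\mathbb R$. The maps $\phi_t|_\ell$ are injective and depend continuously on $t$, so they preserve the order of any two points. Thus $\phi_1|_\ell$ is increasing. If $\phi_1(z)\ne z$, the iterates of $z$ are strictly monotone and cannot accumulate at $z$. Hence $\phi_1(z)=z$.

We have shown that $f\circ\phi_1=f$ almost everywhere on the dense open set $\Omega_\Psi$. Continuity completes the proof. ∎

**Lemma 4.** *In any model (1), a continuous feature of either block that is nonconstant on a looped leaf of $\Phi$, or of $L$, is not identifiable.*

*Proof.* Consider a content feature $f$, viewed as a function on $\mathcal Z$. Apply Lemma 2 with $\rho=p_{y_0}q_{u_0}$ and with $\Psi=\Phi$ or $\Psi=L$. In both cases $\phi$ preserves $L$, so it preserves every cell law $e^{L_u}\rho\,dz$. Thus $(g\circ\phi,p,q)$ is a fit with $h=\phi$.

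At some point $(c_0,s_0)$ we have $f(\phi(c_0,s_0))\ne f(c_0)$. Since $\mathcal Z_s$ is not compact, some $(c_0,s_1)$ lies outside the support of $\phi$, and there $f(\phi(c_0,s_1))=f(c_0)$. The feature therefore takes two values at the same fitted content. The style case is symmetric. ∎

### A.2 PROOF OF THEOREM 1(a)

**Under (S1).** Differentiating $w(s)=\tilde w(\tilde s)$ in $\tilde c$ gives

$$\nabla w(s)^\top\,\frac{\partial s}{\partial\tilde c}=0$$

for every domain contrast. Hence $\partial s/\partial\tilde c=0$ on a dense set, and by continuity everywhere. Since $\tilde{\mathcal Z}_c$ is connected, $s$ depends only on $\tilde s$.

By Lemma 1, each $\psi_{\tilde s}$ carries all the $\tilde p_y$ to the $p_y$. Taking density ratios gives $\tilde A(\tilde c)=A(\psi_{\tilde s}(\tilde c))=A(c)$. Equation (4) then gives the statement for $B$.

**Under (S2).** Let $s^*$ be a nondegenerate critical point of a domain contrast $w$.

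**[Step 1.] One content slice is common to both models.** View $w$ and $\tilde w$ as functions on the full latent spaces. By (4), $h$ maps the critical set $\tilde{\mathcal Z}_c\times\operatorname{Crit}(\tilde w)$ onto $\mathcal Z_c\times\operatorname{Crit}(w)$.

The point $s^*$ is an isolated critical point, so $\mathcal Z_c\times\{s^*\}$ is a connected component of the latter set. Its preimage is therefore $\tilde{\mathcal Z}_c\times C$ for a connected component $C$ of $\operatorname{Crit}(\tilde w)$. At every point of this preimage,

$$Dh^\top\begin{pmatrix}0&0\\0&\nabla^2w(s^*)\end{pmatrix}Dh=\begin{pmatrix}0&0\\0&\nabla^2\tilde w(\tilde s)\end{pmatrix}. \tag{5}$$

This identity needs only $h\in C^1$. Indeed, substitute $h(\tilde z+tv)=h(\tilde z)+t\,Dh\,v+o(t)$ into the second-order Taylor expansion of $w$, whose linear term vanishes, and compare coefficients of $t^2$.

By (5), $\nabla^2\tilde w$ has rank $n_s$ on $C$. Every point of $C$ is thus an isolated critical point, so $C=\{\tilde s^*\}$. Consequently

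$$h(\tilde c,\tilde s^*)=(\psi(\tilde c),s^*)$$

for a bijection $\psi:\tilde{\mathcal Z}_c\to\mathcal Z_c$. Along this slice $Dh$ is block triangular, so $\psi$ is a $C^1$ diffeomorphism.

**[Step 2.] The content laws agree.** Let $R(\tilde c)=\partial s/\partial\tilde s$ at $(\tilde c,\tilde s^*)$. The lower right block of (5) is

$$R(\tilde c)^\top\,\nabla^2w(s^*)\,R(\tilde c)=\nabla^2\tilde w(\tilde s^*).$$

Taking determinants shows that $|\det R(\tilde c)|$ does not depend on $\tilde c$. On the slice, (3) therefore becomes

$$\tilde p_{y(u)}=\kappa_u\,(p_{y(u)}\circ\psi)\,|\det D\psi|$$

for a constant $\kappa_u$. Integration gives $\kappa_u=1$. Thus $\psi$ carries $\tilde p_y$ to $p_y$ for all $y$, and $\tilde A=A\circ\psi$.

**[Step 3.] The joint laws of the evidence agree.** Draw $(\tilde c,\tilde s)$ from the fitted reference cell. Then $(c,s)=h(\tilde c,\tilde s)$ has the true reference law. By Step 2, $\tilde A(\tilde c)$ and $A(c)$ have the same law.

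Let $t$ lie in the open simplex $\{t_u>0,\ \sum_{u\ne u_0}t_u<1\}$. Hölder's inequality gives

$$0<\mathbb E\,e^{\langle t,A\rangle}=\int p_{y_0}^{\,1-\sum t_u}\prod_{u\ne u_0}p_{y(u)}^{\,t_u}\le1 .$$

The same bounds hold for $B$, $\tilde A$ and $\tilde B$. By (4) and independence of the blocks in each model,

$$\mathbb E\,e^{\langle t,A\rangle}\;\mathbb E\,e^{\langle t,B\rangle}=\mathbb E\,e^{\langle t,\tilde A\rangle}\;\mathbb E\,e^{\langle t,\tilde B\rangle}.$$

Cancel the content factors. A probability law is determined by its Laplace transform on any nonempty open set where that transform is finite, so $B$ and $\tilde B$ have the same law. By independence, so do the pairs $(A,B)$ and $(\tilde A,\tilde B)$.

**[Step 4.] The evidence agrees pointwise.** The almost sure identity $A=F(A+B)$ is a property of the joint law. It therefore also holds for $(\tilde A,\tilde B)$. Using (4),

$$\tilde A=F(\tilde A+\tilde B)=F(A+B)=A\qquad\text{almost surely}.$$

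Positivity of the density and continuity give equality everywhere. Then $\tilde B=B$ by (4). ∎

**Remark (unknown split).** Equations (3)–(5) remain valid for a competing model with $\tilde n_s$ style factors and $n-\tilde n_s$ content factors. Under (S1), the gradients of its domain contrasts span a space of dimension $n_s$ at some point. Under (S2), one of its domain contrasts has a Hessian of rank $n_s$. In both cases $\tilde n_s\ge n_s$.

### A.3 PROOF OF THEOREM 1(b) AND (c)

The rank of $D\Phi$ is the sum of the ranks of $DA$ and $DB$. Hence $\Omega_\Phi=\Omega_A\times\Omega_B$, and the leaves of $\Phi$ are the products of a leaf of $A$ and a leaf of $B$.

Necessity in (b), including the stated form of the counterexample, follows from Lemma 4 and its proof. For sufficiency, let $f(c)$ be constant on every looped leaf of $\Phi$, and fix a fit.

**Case 1: $B$ is not full.** Some leaf of $B$ has positive dimension. Its product with any positive-dimensional leaf of $A$ is looped. Hence $f$ is constant on every leaf of $A$.

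By (a), the rank of $D\tilde A(\tilde c)$ equals that of $DA(c)$ at corresponding points. Thus $h$ maps $\Omega_{\tilde A}\times\tilde{\mathcal Z}_s$ onto $\Omega_A\times\mathcal Z_s$.

Fix $\tilde c\in\Omega_{\tilde A}$. As $\tilde s$ varies, $c$ ranges over a connected subset of $\Omega_A$ on which $A$ equals $\tilde A(\tilde c)$. This subset lies in one leaf, so $f(c)$ does not depend on $\tilde s$. Density and continuity extend this conclusion to every $\tilde c$.

**Case 2: $B$ is full.** Differentiating $B(s)=\tilde B(\tilde s)$ gives $\partial s/\partial\tilde c=0$ on a dense set, and hence everywhere. So Lemma 1 applies.

Join any two fitted styles by a path $\tilde s_t$, and set

$$\phi_t=\psi_{\tilde s_t}\circ\psi_{\tilde s_0}^{-1}.$$

These diffeomorphisms of $\mathcal Z_c$ preserve every $p_y$, and therefore preserve $A$. They are jointly continuous and start at the identity. The feature $f$ is constant on every looped leaf of $A$, because the product of such a leaf with a leaf of $B$ is looped. Lemma 3 gives $f\circ\psi_{\tilde s_1}=f\circ\psi_{\tilde s_0}$. Thus $f(c)$ is a function of $\tilde c$.

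Both cases use only (a) and Lemmas 1 and 3, in a way that is symmetric in the blocks. This proves (b) for style as well.

For (c), take $f(c)=c$. It is constant on all looped leaves of $\Phi$ exactly when no looped product $\ell_A\times\ell_B$ has $\dim\ell_A\ge1$. This holds if $A$ is full. If $A$ is not full, it holds exactly when every $\ell_B$ is a point and no $\ell_A$ is looped. Lemma 1 turns identifiability of this feature into block identifiability. The style criterion is symmetric. Finally, $c$ and $s$ cannot both be constant on a looped leaf, which gives the criterion for both blocks. ∎

### A.4 PROOF OF COROLLARY 1

Let $\Lambda$ be the invertible matrix whose columns are the differences in (iv). The corresponding within-class log ratios equal $\Lambda^\top T(s)$ plus a constant. Thus every $T_{ij}(s_i)$ is a domain contrast up to a constant.

By (iii), $T_{i1}'$ is nonzero on a dense open set for each $i$. Hence (S1) holds. Domain contrasts are linear combinations of the entries of $B$, so $B$ is full. Theorem 1 now gives all claims except linear identifiability.

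For an exponential family fit, (4) gives $\Lambda^\top T(s)=\tilde\Lambda^\top\tilde T(\tilde s)+\text{const}$, and therefore $T(s)=M\tilde T(\tilde s)+b$. If $v^\top M=0$, then $v^\top T(s)$ is constant. Varying one coordinate of $s$ at a time and using (iii) gives $v=0$. So the square matrix $M$ is invertible. ∎

### A.5 PROOF OF THEOREM 2

**[Step 1.] Necessity.** Take any model and a point of $\Omega_L$. The leaf of $L$ through that point has tangent space $\ker DL\supset\ker DA\times\ker DB$. Counting distinct nonzero coordinates gives

$$\dim\ker DA\ge n_c-K+1,\qquad\dim\ker DB\ge n_s-N+1,\qquad\dim\ker DL\ge n-N+1 .$$

We apply Lemma 4 to this leaf.

- If $K<n_c$, then $\dim\ker DA\ge2$. The leaf is looped and $c$ varies on it, so content is not identifiable.
- If $N<n$, the leaf is looped, so at least one block is not identifiable.
- If $N<n$ and $K=n_c$, then also $\ker DA\ne0$. So $c$ varies on the leaf, and content is not identifiable.
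- If $N\le n_s$, then $N<n$ and $\ker DB\ne0$. So $s$ varies on the leaf, and style is not identifiable.

These cases prove all three necessity statements.

**[Step 2.] A Gaussian family.** Let $\mathcal V\subsetneq\mathbb R^{\mathcal U}$ be the $K$-dimensional space of vectors that depend only on the class. Fix $0\le r\le\min(n_c,K-1)$. Let $E\subset\mathcal V$ be spanned by the constant vector $\mathbf 1$ and the indicators of classes $1,\dots,r$. Then $\dim E=r+1$.

Set $p_y=\mathcal N(\mu_y,I)$, where $\mu_y$ is the $y$th standard basis vector for $y\le r$ and is zero otherwise. The map $A$ is affine of rank $r$. It is full when $r=n_c$. When $r=n_c-1$, its leaves are straight lines, so it is loop-free.

Choose positive vectors $\tau_1,\dots,\tau_{n_s}\in\mathbb R^{\mathcal U}\setminus\mathcal V$, and set

$$q_u=\mathcal N\big(0,\operatorname{diag}(\tau_1(u)^{-1},\dots,\tau_{n_s}(u)^{-1})\big).$$

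We use two choices. In the *equal* choice, all $\tau_i$ coincide. In the *independent* choice, they are linearly independent modulo $E$. The latter is possible whenever $r+1+n_s\le N$, since a finite union of proper subspaces cannot cover the positive orthant.

**[Step 3.] Both choices satisfy (S2).** Each $\tau_i$ defines a nonzero linear functional on $\mathcal V^\perp$. Hence some $a\in\mathcal V^\perp$ has $\langle a,\tau_i\rangle\ne0$ for every $i$. Its domain contrast is

$$w(s)=-\tfrac12\sum_i\langle a,\tau_i\rangle\,s_i^2+\text{const},$$

which has a nondegenerate critical point at zero.

Identify $\mathbb R^{N-1}$ with $\mathbb R^{\mathcal U}/\mathbb R\mathbf 1$ by subtracting the $u_0$ entry. The differences of $A$ lie in $E/\mathbb R\mathbf 1$, while

$$B(s)=-\tfrac12\sum_i s_i^2\,\tau_i+\text{const}.$$

In both choices, the span of the $\tau_i$ meets $E$ only at zero. The spans of the differences of $A$ and of $B$ therefore meet only at zero, and determinacy holds. In the independent choice, $DB$ is injective wherever every $s_i\ne0$, so $B$ is full.

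**[Step 4.] Sufficiency.** Apply Theorem 1(c).

- If $K\ge n_c$ and $N\ge n_c+n_s$, take $r=n_c-1$ and the independent choice. Both blocks are identifiable.
- If $K\ge n_c+1$, take $r=n_c$ and the equal choice. Content is identifiable, whatever $n_s$ is.
- If $N\ge n_s+1$, take $r=0$ and the independent choice. Style is identifiable.

None of these arguments restricts $g$. ∎
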